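# An approximation scheme and compact approximate formulations for multi-echelon lot-sizing with sales under non-speculative unit costs and regular set-up costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study uncapacitated lot-sizing in series with demands and bounded sales at every echelon, where the number of echelons is part of the input. Unit costs are assumed non-speculative, and the set-up costs of each echelon regular over time (for instance constant, monotone, or within a bounded ratio). For every fixed ε > 0 we find, in polynomial time, a plan whose profit is at least the optimal profit minus ε times the cost of an optimal plan. For cost minimization this is a polynomial time approximation scheme. The algorithm yields a linear program of polynomial size with the same guarantee, whose constraints do not depend on the costs. We also show that, even with time-invariant costs, the problem is NP-hard and has no fully polynomial approximation scheme unless P = NP. The algorithm extends to constant batch sizes and batch costs at any echelon, and to arbitrary capacities at a fixed number of echelons, with running time polynomial in the input size and the total volume of demands and sales bounds.

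**KEYWORDS.** Lot-sizing with sales. Approximation scheme. Extended formulation.

**Main Area:** Lot-sizing.

## 1. Introduction

In a serial supply chain an item passes through a sequence of echelons, and it may be demanded or sold at each of them. Dynamic programming and extended formulations are the usual tools for planning such chains, see Pochet and Wolsey [18]. Their size grows quickly with the number of echelons that serve customers.

Wagner and Whitin [20] solved the single-level problem, and Loparic et al. [11] described its convex hull in the presence of sales. Zangwill [21] gave a polynomial algorithm for any number of echelons when demand occurs only at the last one. Love [12] proved that nested schedules are then optimal if production costs do not increase over time and holding costs do not decrease along the chain.

Melo and Wolsey [15] and Zhang et al. [22] obtained algorithms and tight extended formulations for two echelons, the latter with intermediate demands. Melo [14] added sales at both echelons and asked what can be done under production capacities. Ahmed et al. [2] and Zhao and Zhang [23] gave polynomial algorithms for any fixed number of echelons with intermediate demands. Zhao and Zhang also proved that the problem is NP-hard when this number is not fixed.

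Much less is known about approximation. The constant factor of Levi et al. [9] for assembly systems concerns demand for the final item. As far as we know, the best published ratios for chains with intermediate demands are polylogarithmic. They follow from work on directed planar network design [3, 5], see also [8], and they hold for arbitrary nonnegative costs. We obtain ratio 1 + ε in polynomial time for a class of costs that contains the time-invariant ones and the fixed-charge costs satisfying Love's conditions.

In Section 2 we define the problem and the assumptions. In Section 3 we show that any plan can be given a simple recursive structure by postponing production and adding a small fraction of set-ups at each echelon. The charging argument is in the spirit of Mitchell's guillotine subdivisions [16]. The cuts resemble the fences used for packing rectangles [6, 17] and are chosen as in Lipton and Tarjan [10]. In Section 4 we derive the algorithm, which is a recursion over polygons as in Adamaszek and Wiese [1], followed by the extended formulation and the results with capacities. In Section 5 we prove the hardness results for time-invariant costs.

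## 2. The multi-echelon lot-sizing problem in series with sales

There are $NL$ levels and $NT$ periods. Production at level $l\ge2$ consumes the item of level $l-1$. At level $l$ in period $t$, a demand $d^l_t$ must be met without backlogging, and up to $u^l_t$ further units can be sold at revenue $e^l_t$ each. The set-up, unit production and unit holding costs are $f^l_t$, $p^l_t$ and $h^l_t$. All data are nonnegative rationals, and $d$ and $u$ are integral. Let $D=\sum_{l,t}(d^l_t+u^l_t)\ge1$, and let $|I|$ be the binary length of the instance.

With variables $x$ for production, $s$ for stock, $v$ for sales and $y$ for set-ups, the problem is

$$(MLS)\qquad \max\ \sum_{l,t}e^l_tv^l_t-\sum_{l,t}\left(p^l_tx^l_t+h^l_ts^l_t+f^l_ty^l_t\right)\tag{1}$$

$$s^l_{t-1}+x^l_t=d^l_t+v^l_t+x^{l+1}_t+s^l_t\quad\text{for all } l,t,\tag{2}$$

$$0\le v^l_t\le u^l_t,\quad s^l_t\ge0\quad\text{for all } l,t,\tag{3}$$

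$$0\le x^l_t\le Dy^l_t,\quad y^l_t\in\{0,1\}\quad\text{for all } l,t,\tag{4}$$

where $s^l_0=s^l_{NT}=0$ and $x^{NL+1}_t=0$. Constraints (2) balance the flow, constraints (3) bound the sales and exclude backlogging, and constraints (4) force the set-ups. A feasible solution $P$ is a *plan*. The two sums in (1) are its revenue $\operatorname{rev}(P)$ and its cost $\operatorname{cost}(P)$.

Put $h^0_t=0$ and let $\rho\ge1$. Level $l$ is *non-speculative* if

$$p^l_t+h^l_t\ge h^{l-1}_t+p^l_{t+1}\quad\text{for }1\le t<NT,\tag{5}$$

and its set-up costs are *$\rho$-regular* if

$$f^l_t\le\rho\max\{f^l_i,f^l_j\}\quad\text{for }1\le i\le t\le j\le NT.\tag{6}$$

Condition (5) says that postponing the production of a unit never increases its variable cost. Condition (6) holds with $\rho=1$ for constant or monotone set-up costs. It also holds if the set-up costs of the level are within a factor $\rho$ of each other. The set-up costs of different levels need not be related.

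Let $0<\varepsilon\le1$. A plan is *$\varepsilon$-optimal* if its profit is at least

$$z_\varepsilon=\max_P\{\operatorname{rev}(P)-(1+\varepsilon)\operatorname{cost}(P)\}.\tag{7}$$

Such a plan minimizes cost plus lost revenue within a factor $1+\varepsilon$. In particular, without sales it minimizes cost within that factor. The optimal profit is $z_0$.

**Observation 1.** *The maximum in (7) is attained by an integral plan.*

Indeed, for fixed $y$ the problem is a network flow problem with integral demands and bounds.

We add a level $0$ of raw material, without costs, demands or sales. A plan is then a flow on the nodes $N=\{0,\dots,NL\}\times\{1,\dots,NT\}$, with three kinds of arcs:

- *production arc* $(l,t)$, for $l\ge1$, goes from node $(l-1,t)$ to node $(l,t)$;
- *stock arc* $(l,t)$, for $t<NT$, goes from node $(l,t)$ to node $(l,t+1)$;
- the *supply arc* goes from the outside point $(-1,1)$ to node $(0,1)$ and carries all the raw material.

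We regard these arcs as edges of the infinite grid $\mathbb Z^2$, drawn with levels increasing downwards and time increasing to the right. The other edges of the grid carry no flow.

## 3. Characterization of near-optimal solutions

In this section we show that a plan can be modified, at small cost, so that it can be taken apart recursively along cuts with short descriptions.

For $R\subseteq N$, let $\delta(R)$ be the set of edges of $\mathbb Z^2$ with exactly one end in $R$. A *stack* of $R$ is a sequence of parallel edges of $\delta(R)$, each obtained from the previous one by the same perpendicular unit shift, with all their ends in $R$ on the same side. A stack thus represents a straight part of the boundary. The set $R$ is *$K$-simple* if $\delta(R)$ is a union of at most $K$ stacks.

A flow is *$K$-decomposable* if $N$ can be split in two recursively, down to single nodes, so that every set $R$ that appears is $K$-simple and at most $K$ edges of $\delta(R)$ carry flow.

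### 3.1. Postponing production

Write $X^l_t=\sum_{k\le t}x^l_k$ and $\Delta^l_t=\sum_{k\le t}(d^l_k+v^l_k)$. Then $s^l_t=X^l_t-X^{l+1}_t-\Delta^l_t$. Substituting this in (1) gives the following.

**Observation 2.** *For fixed sales, the variable cost of a plan is a constant plus*

$$\sum_{l=1}^{NL}\sum_{t=1}^{NT-1}\left(p^l_t+h^l_t-h^{l-1}_t-p^l_{t+1}\right)X^l_t.$$

Any prescribed stocks can be brought to zero with one additional set-up each.

**Proposition 1.** *Let $P$ be an integral plan with cumulative production $X$, and let $W^l\subseteq\{1,\dots,NT-1\}$ for each level $l\ge1$. There is an integral plan with the same sales and with cumulative production $Y\le X$ such that:*

*(a) its stock at level $l$ is zero at the end of every period in $W^l$;*

*(b) it produces at level $l$ in period $t$ only if $P$ does or $t-1\in W^l$;*

*(c) $Y^l=X^l$ if $W^l=\emptyset$, and in general $Y^l$ takes at most $|W^l|$ values that $X^l$ does not take.*

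*Proof.* Put $Y^{NL+1}=0$. For $l=NL,\dots,1$, let $w(t)$ be the smallest element of $W^l\cup\{NT\}$ that is at least $t$, and define

$$Y^l_t=\min\left\{X^l_t,\ Y^{l+1}_{w(t)}+\Delta^l_{w(t)}\right\}.\tag{8}$$

By induction, both terms are nondecreasing in $t$ and are at least $Y^{l+1}_t+\Delta^l_t$. Hence production and stocks are nonnegative. If $w(t)=t$, then $Y^l_t=Y^{l+1}_t+\Delta^l_t$. This proves (a) and shows that the final stocks vanish, so $Y^l_{NT}=X^l_{NT}$.

If $t-1\notin W^l$, then $w(t-1)=w(t)$, and therefore $Y^l_t-Y^l_{t-1}\le X^l_t-X^l_{t-1}$. This gives (b). The second term of (8) takes one value for each element of $W^l$, and it equals $X^l_{NT}$ when $w(t)=NT$. This gives (c). □

### 3.2. Splitting the network

We now choose the sets $W^l$. Fix a plan $P$, an integer $m\ge1$ and a set $E$ of $\kappa$ levels whose production is to remain unchanged. The set $E$ will be empty except in subsection 4.3. Let $S$ be the set of production arcs with positive flow in $P$, and put

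$$K=16(m+\kappa)+80.$$

A *region* is a nonempty set $R\subseteq N$ such that both $R$ and $\mathbb Z^2\setminus R$ are connected in the grid. Starting with $N$, we split regions until all of them are single nodes. Each split *closes* some stock arcs. When stock arc $(l,t)$ is closed, production arc $(l,t+1)$ is said to be *opened*.

An edge is *active* if it is the supply arc, an arc of $S$, an opened arc, or a stock arc that is not closed. A *piece* is a stack that either consists of one edge or contains no active edge. We maintain the following invariant:

$$\text{the boundary }\delta(R)\text{ of each region is partitioned into at most }K\text{ pieces.}\tag{9}$$

For $R=N$, five pieces suffice.

Let $R$ be a region with at least two nodes, and consider the plane graph that it induces. Every lattice point outside $R$ lies in the outer face. Hence the bounded faces are exactly the unit squares with four corners in $R$.

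Denote by $[l,t]$ the square whose left and right sides are the production arcs $(l,t)$ and $(l,t+1)$. Its bottom side is stock arc $(l,t)$. A *run* is a maximal sequence of production arcs of one level, in consecutive periods, that have both ends in $R$. The left and right sides of a square of $R$ lie in the same run. The square $[l,t]$ is *deep* if this run has at least $m$ arcs of $S$ in periods up to $t$, and at least $m$ in periods after $t$.

The split has three steps.

**Step 1.** Give each square of $R$ an *exit*. For a deep square it is the top side. For a square with fewer than $m$ arcs of $S$ to its left in its run, it is the left side. For every other square it is the right side.

The square of $R$ immediately to the left of a square with a left exit also has a left exit, and the symmetric statement holds for right exits. Thus the *exit path* of a square, obtained by following exits, first moves up through deep squares. It then moves horizontally within one run, crosses fewer than $m$ arcs of $S$, and reaches the outer face. Either part may be empty.

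The exits therefore form a spanning tree of the dual graph. By planar duality, the remaining edges form a spanning tree $\Theta$ of $R$.

**Step 2.** Let $q\le K$ be the number of pieces of $\delta(R)$. Since $|\delta(R)|\ge6$, we may subdivide pieces so that $q\ge5$. For each piece, choose one of its edges and place a token on the end in $R$. Each node receives at most four tokens.

Take a node $c$ such that every component of $\Theta-c$ has at most $q/2$ tokens. There are at most four components, so one of them has at least $(q-4)/4>0$ tokens. Let $b$ be the edge of $\Theta$ joining this component to $c$. Split $R$ into the components $R_1,R_2$ of $\Theta-b$. Each has at least one and at most $3q/4+1$ tokens.

Let $\Gamma$ be the set of edges between $R_1$ and $R_2$. By planar duality, $\Gamma$ is the cycle that $b$ forms with the dual tree. It consists of $b$ and initial parts of the exit paths of the two faces incident with $b$. The outer face has an empty exit path.

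**Step 3.** Close every stock arc of $\Gamma$ that is the bottom side of a deep square and whose level is not in $E$.

**Proposition 2.** *The sets $R_1$ and $R_2$ are regions, and the split preserves (9).*

*Proof.* Both sets are connected. Each has a token and is therefore adjacent to $\mathbb Z^2\setminus R$. Hence the complement of each is connected.

The split opens and closes only arcs with both ends in $R$. The status of the edges in $\delta(R)$, and in the boundaries of all earlier regions, is thus unchanged.

We first count the active edges of $\Gamma$ on one exit path. Each stock arc on the path, except possibly the last, is the bottom side of a deep square. These arcs lie on distinct levels, so at most $1+\kappa$ of those in $\Gamma$ remain active.

The production arcs on the path lie in one run, and at most $m-1$ of them belong to $S$. None is the right side of a deep square, so none is opened by this split. If arc $(l,t+1)$ was opened by an earlier split, then the bottom side of $[l,t]$ was cut, and $[l,t]$ is not a square of $R$. Such an arc must be the first of its run. The path therefore has at most $m$ active production arcs.

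Counting both paths and $b$, the cut $\Gamma$ has at most $2m+2\kappa+3$ active edges. It consists of at most five straight portions. A simple dual cycle that crosses two opposite sides of a square does not cross the other two, so each portion is a stack of $R_1$ and of $R_2$. Making every active edge a separate piece partitions $\Gamma$ into at most

$$5+2(2m+2\kappa+3)=4(m+\kappa)+11$$

pieces.

It remains to distribute the pieces of $\delta(R)$. The inner ends of a piece form a straight path in $R$ whose edges border the outer face. The piece is broken only where this path contains an edge of $\Gamma$. Since $\Gamma$ is a simple dual cycle, at most two of its edges border the outer face. Each breaks at most two pieces, one on either side. The broken pieces thus yield at most eight pieces, while every unbroken piece goes to the part that contains its token.

Each $\delta(R_i)$ is consequently partitioned into at most

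$$(3K/4+1)+8+4(m+\kappa)+11=K$$

pieces. □

### 3.3. The cost of the additional set-ups

**Theorem 3.** *Let $P$ be an integral plan, and let $m$, $E$ and $K$ be as above. There is an integral $K$-decomposable plan $P'$ with the same sales such that:*

*(a) its cumulative production is nowhere larger than that of $P$, and is unchanged at the levels in $E$;*

*(b) at each level, it has at most $3/m$ times as many additional set-ups as $P$ has set-ups;*

*(c) at each level satisfying (6), the additional set-ups cost at most $6\rho/m$ times the set-up cost of $P$ at that level.*

*Proof.* Carry out all the splits. Let $W^l$ be the set of periods $t$ for which stock arc $(l,t)$ is closed, and let $P'$ be the plan of Proposition 1. No arc of level $0$ is closed, because there is no square above it. Only active edges carry flow in $P'$, and each piece has at most one active edge. Hence $P'$ is $K$-decomposable by (9). Part (a) follows from Proposition 1.

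Fix a level $l$. Suppose that $t<t'$ belong to $W^l$ and were closed by different splits. We claim that $S$ has at least $m$ arcs of level $l$ in the periods $t+1,\dots,t'$.

Suppose first that $t'$ was closed later. At that time $[l,t]$ was no longer a square of any region, so the run of $[l,t']$ began in period $t+1$ or later. Since $[l,t']$ was deep, the claim follows. The other case is symmetric. Deepness also shows that each $t\in W^l$ has at least $m$ arcs of $S$ in periods up to $t$, and at least $m$ after $t$.

One split closes at most three arcs of level $l$: the edge $b$ and one on each exit path. Partition $W^l$ into three classes, each containing at most one period from any split. Let $t_1<\dots<t_r$ be a nonempty class, and put $t_0=0$ and $t_{r+1}=NT$. Each interval $(t_{j-1},t_j]$ contains at least $m$ set-ups of $P$. This proves (b).

Let $F_j$ be the total cost of the set-ups of $P$ at level $l$ in $(t_{j-1},t_j]$. The cheapest of them costs at most $F_j/m$. Applying (6) to the cheapest set-ups of two consecutive intervals gives

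$$f^l_{t_j+1}\le\rho\,(F_j+F_{j+1})/m.$$

Summing over $j$ and over the three classes proves (c). □

## 4. Algorithms and extended formulations

In this section we optimize over decomposable flows whose values lie in a finite set $\Lambda$ of nonnegative numbers, with $0\in\Lambda$. To keep $\Lambda$ small, we allow surplus material to be discarded.

The *excess* of a node is its inflow minus its outflow. A *relaxed flow* is a nonnegative flow in which each node $(l,t)$ has excess at least $d^l_t$. Its sale at that node is the smaller of $u^l_t$ and the excess minus $d^l_t$. Its revenue and cost are computed as in (1).

**Observation 3.** *A relaxed flow can be turned into a plan with the same sales and no larger flow on any arc.*

To verify this, process the nodes in decreasing order of $l+t$, and reduce the entering flows until (2) holds. The cost does not increase.

### 4.1. A dynamic programming algorithm

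We use the following objects.

- A *state* $\sigma=(R,\xi)$ consists of a nonempty $K$-simple set $R$ and values $\xi_a\in\Lambda$ on the arcs of $\delta(R)$, at most $K$ of them positive. If $R$ is a single node, we also require its excess to be at least its demand.
- A *split* of $\sigma$ is a pair of states $(\sigma_1,\sigma_2)$ whose sets partition $R$, such that any two of $\sigma,\sigma_1,\sigma_2$ agree on their common arcs.
- $g(\sigma)$, for a single-node state, is the revenue of its sale minus the cost of the arcs entering the node.
- $G(\sigma)$ is the best profit obtainable inside $R$. It equals $g(\sigma)$ for a single node, and otherwise

$$G(\sigma)=\max\{G(\sigma_1)+G(\sigma_2):(\sigma_1,\sigma_2)\text{ is a split of }\sigma\}.\tag{10}$$

We evaluate (10) in increasing order of $|R|$, deleting each state with more than one node that has no split into remaining states. A *root* state is one with $R=N$. Let $z_{DP}$ be the largest value of a root state.

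**Proposition 4.** *With $(|N|\,|\Lambda|)^{O(K)}$ arithmetic operations one can find a most profitable $K$-decomposable relaxed flow with values in $\Lambda$, if one exists. Its profit is $z_{DP}$.*

*Proof.* A stack is determined by its first and last edges, and a finite set $R$ is determined by $\delta(R)$. The states and their splits can therefore be listed within the stated bound.

A $K$-decomposable relaxed flow gives a complete sequence of splits of a root state, with the same value. Conversely, consider such a sequence. When the ends of an arc are first separated, the two states agree on its value, and this value is inherited down to the single nodes. The sequence thus defines a $K$-decomposable relaxed flow. Each revenue and each arc cost is counted once. □

**Theorem 5.** *If every level satisfies (5) and (6), an $\varepsilon$-optimal plan for MLS can be found in time $|I|^{O(\rho/\varepsilon)}$. The exponent does not depend on the number of echelons.*

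*Proof.* We may assume that $1/\varepsilon$ is an integer. Take $E=\emptyset$, $m=\lceil18\rho/\varepsilon\rceil$ and $\eta=\varepsilon/(4(NL+NT))$. Let $\Lambda$ consist of $0$ and the powers of $1+\eta$ in $[1,2D]$. The size of $\Lambda$ and the lengths of its elements are polynomial in $|I|$ and $1/\varepsilon$.

Let $P$ be an integral plan attaining (7), and let $P'$ be given by Theorem 3. By Observation 2 and (5), the variable cost of $P'$ is at most that of $P$. Hence $\operatorname{cost}(P')\le(1+\varepsilon/3)\operatorname{cost}(P)$.

Give node $(l,t)$ the rank $NL+NT-l-t$. Multiply each positive flow of $P'$ entering a node of rank $r$ by $(1+\eta)^r$, and round the result up to a power of $1+\eta$. At a node of rank $r$, entering flows grow by a factor of at least $(1+\eta)^r$, and leaving flows by a factor of at most $(1+\eta)^r$. No excess decreases, so we obtain a relaxed flow with no smaller revenue.

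The support is unchanged, so this flow is $K$-decomposable. Every value grows by a factor of at most

$$(1+\eta)^{NL+NT}\le \exp(\varepsilon/4)\le1+\varepsilon/3.$$

The positive values of $P'$ lie in $[1,D]$, so the new values lie in $\Lambda$. The cost is at most $(1+\varepsilon/3)^2\operatorname{cost}(P)\le(1+\varepsilon)\operatorname{cost}(P)$. Thus $z_{DP}\ge z_\varepsilon$, and the result follows from Proposition 4 and Observation 3. □

### 4.2. An extended formulation

We turn recursion (10) into a linear program, following Eppen and Martin [4] and Martin et al. [13]. We use the parameters of Theorem 5 and only the states that were not deleted. The variables are nonnegative and have the following meaning:

- $\alpha_\sigma$ is one if the root state $\sigma$ is chosen;
- $\beta_{\sigma\sigma_1\sigma_2}$ is one if $\sigma$ is split into $(\sigma_1,\sigma_2)$;
- $\gamma_\sigma$ is one if the single-node state $\sigma$ is used.

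Put $\alpha_\sigma=0$ if $\sigma$ is not a root, and $\gamma_\sigma=0$ if it is not a single-node state. The formulation is

$$(EF)\qquad z_{EF}=\max\ \sum_\sigma g(\sigma)\gamma_\sigma$$

$$\sum_\sigma\alpha_\sigma=1,\tag{11}$$

$$\alpha_\sigma+\sum_{\sigma',\sigma''}\left(\beta_{\sigma'\sigma\sigma''}+\beta_{\sigma'\sigma''\sigma}\right)=\gamma_\sigma+\sum_{\sigma_1,\sigma_2}\beta_{\sigma\sigma_1\sigma_2}\quad\text{for all }\sigma.\tag{12}$$

Constraint (11) chooses a root. Constraints (12) say that each state that is created is either split or used as a single node. Each original variable is linked to $EF$ as the $\gamma$-weighted sum of its values in the single-node states of the node where it is charged. With these links, the objective is (1).

**Theorem 6.** *The formulation $EF$ has size $(|N|\log 2D)^{O(\rho/\varepsilon)}$, and its constraints depend only on $d$, $u$, $\rho$ and $\varepsilon$. For all nonnegative revenues, and all nonnegative costs satisfying (5) and (6) at every level, it has a 0–1 optimal solution and*

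$$z_\varepsilon\le z_{EF}\le z_0.$$

*Proof.* The size follows from the count in Proposition 4. The states, the splits and the deletions do not depend on costs or revenues.

Multiply (12) by $G(\sigma)$ and sum over all states. This gives

$$\sum_\sigma g(\sigma)\gamma_\sigma=\sum_\sigma G(\sigma)\alpha_\sigma-\sum\beta_{\sigma\sigma_1\sigma_2}\left(G(\sigma)-G(\sigma_1)-G(\sigma_2)\right)\le z_{DP}.$$

An optimal sequence of splits gives a 0–1 solution attaining $z_{DP}$. Finally, $z_{DP}\ge z_\varepsilon$ by the proof of Theorem 5, and $z_{DP}\le z_0$ by Observation 3. □

### 4.3. Production capacities

We now turn to the question of Melo [14] on capacities. The usual reduction for single-node flow sets shows that exact polynomial algorithms cannot be expected.

**Observation 4.** *The problem with two levels, sales at the second level and a constant capacity at the first is NP-hard.*

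To see this, take a subset sum instance with positive integers $a_1,\dots,a_{NT}$ and target $C\ge1$. Level 1 has capacity $C$, with set-up cost $0$ in period 1 and $2\sum_ta_t$ afterwards. Level 2 has set-up cost $1$, holding cost $2$, sales bounds $a_t$ and revenues $1+1/a_t$. All other data are zero.

A profitable plan produces at level 1 only in period 1, and units stored at level 2 earn nothing. A set-up at level 2 that sells $w\le a_t$ units immediately contributes $w+w/a_t-1\le w$, with equality only if $w=a_t$. Profit $C$ is therefore attainable exactly when some subset sums to $C$.

The approximation scheme, however, does extend. Call level $l$ a *batch level* if its set-up cost is constant over time and (4) is replaced by $0\le x^l_t\le C^ly^l_t$, with $y^l_t$ a nonnegative integer. Call it a *bottleneck level* if its costs are arbitrary nonnegative numbers and it has additional constraints $x^l_t\le C^l_t$. Batch sizes and capacities are integral.

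**Theorem 7.** *Consider a feasible instance with $\kappa$ bottleneck levels. Suppose that every other level satisfies (5), and is either a batch level or an uncapacitated level satisfying (6). Then an $\varepsilon$-optimal plan can be found in time $(|I|\,D)^{O(\kappa+\rho/\varepsilon)}$. If capacities and batch sizes may be exceeded by a factor $1+\varepsilon$, profit at least $z_\varepsilon$ can be obtained in time $|I|^{O(\kappa+\rho/\varepsilon)}$.*

*Proof.* Observations 1–3 remain valid. Apply Theorem 3 to an integral plan attaining (7), with $m=\lceil18\rho/\varepsilon\rceil$ and with $E$ the set of bottleneck levels. Production at these levels is unchanged. Their capacities are thus respected, and their terms in Observation 2 do not change.

At a batch level, the batches of $P$ partition $[0,X^l_{NT}]$ into intervals of length at most $C^l$, each within one lot. By Proposition 1(c), at most $|W^l|$ further cuts make each interval lie within one lot of $P'$. The number of batches therefore grows by at most $|W^l|$. By the proof of Theorem 3(b), this is at most a fraction $3/m$ of the original number. Hence $\operatorname{cost}(P')\le(1+\varepsilon/3)\operatorname{cost}(P)$.

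For the first statement, use Proposition 4 with $\Lambda=\{0,\dots,D\}$. Charge the batch costs in $g$, and exclude the states that violate a capacity. For the second statement, enlarge capacities and batch sizes by the factor $1+\varepsilon$ and use the set $\Lambda$ of Theorem 5. The rounded flow respects the enlarged capacities and needs no more batches than $P'$. □

## 5. Hardness for time-invariant costs

In this section we show that Theorem 5 cannot be improved to a fully polynomial scheme unless P = NP. The construction gives each level many tied optimal schedules, and a weak interaction between adjacent levels breaks the ties.

**Theorem 8.** *Minimizing cost in MLS is NP-hard, and has no fully polynomial time approximation scheme unless P = NP. This holds, for data written in binary, even without sales and with costs that are time-invariant and satisfy (5).*

*Proof.* We reduce from vertex cover in planar graphs, which is NP-hard [7]. Let the graph have $n$ vertices, none isolated, and $k$ edges.

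A planar graph can be drawn in polynomial time with its vertices as disjoint vertical segments, and its edges as horizontal segments that join their ends and meet no other vertex [19]. Number the vertices from left to right and the edges from top to bottom, breaking ties arbitrarily. Then:

$$\text{no vertex numbered between the ends of edge }j\text{ has both an edge before }j\text{ and an edge after }j.\tag{13}$$

*The instance.* Let $NL=2k+1$ and $NT=(4k+6)(n+1)$. For an integer $M$ chosen below, take $f=1$, $p=0$ and $h^l_t=M+M^2+\dots+M^l$. Demands occur only at certain nodes, called *marks*, which are of two kinds.

- A *forced* mark at level $l$ has weight $2$ and demand $2M^{-l}$.
- An *optional* mark lies some $\lambda\ge1$ periods after the preceding mark of its level, which is always forced. It has weight $1/\lambda$ and demand $(1+\theta/M)M^{-l}/\lambda$. The number $\theta$ is chosen below, separately for each optional mark.

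Period 1 is a forced mark at every level. The other marks are placed as follows.

Let vertex $i$ have first edge $j_1$ and last edge $j_2$. At each level $l$ from $2j_1-1$ to $2j_2+1$, it has an optional mark in a period $\pi_i(l)$ and a forced mark in period $\pi_i(l)-1$. Its top position is $\pi_i(2j_1-1)=(4k+6)i$.

If $i$ is the right end of edge $j$ and $l\in\{2j-1,2j\}$, then $\pi_i(l+1)=\pi_i(l)+2$, and we add a forced mark at $(l,\pi_i(l)+2)$. We call this a *shift*. In all other cases $\pi_i(l+1)=\pi_i(l)$. Different vertices use disjoint blocks of periods.

Edge $j$, with ends $i<i'$, has a forced mark at $(2j,\pi_i(2j-1)+1)$ and an optional mark at $(2j,\pi_{i'}(2j-1))$. By (13), no mark of level $2j$ lies between them.

*The cost of a set-up vector.* For feasible set-ups $y$, let $\tau_l(t)$ be the last set-up period at level $l$ that is at most $t$. It is optimal to produce each unit as late as the set-ups allow. A unit demanded at $(l,t)$, and produced at each level $r\le l$ in period $t_r$, has holding cost $\sum_{r\le l}M^r(t-t_r)$. Writing $w^l_t$ for the weights, the total cost is $F_0(y)+F_1(y)/M+F_2(y)/M^2$, where

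$$F_0(y)=\sum_{l,t}y^l_t+\sum_{\text{marks}}w^l_t\,(t-\tau_l(t)),$$

$$F_1(y)=\sum_{\text{optional marks}}\theta\,w^l_t\,(t-\tau_l(t))+\sum_{\text{marks},\ l\ge2}w^l_t\,\bigl(t-\tau_{l-1}(\tau_l(t))\bigr),$$

and $F_2$ collects the remaining terms. The numbers $\theta$ will be polynomially bounded and independent of $M$. So there is an integer $U$, polynomial in $n$ and $k$, that bounds $|\theta|$, $|F_1|$ and $|F_2|$ for all $M\ge2$.

Call $y$ *proper* if it has set-ups at all forced marks, at some optional marks, and nowhere else. Charge to each mark its holding term in $F_0$ and the set-ups since the preceding mark. If $y$ is proper, each mark is charged exactly $1$. If not, each mark is charged at least $1$, and either some mark is charged at least $1+1/NT$ or some set-up is uncharged. Thus $F_0$ equals the number $A$ of marks for proper $y$, and is at least $A+1/NT$ otherwise.

*The interaction between levels.* Describe a proper $y$ by one binary set-up variable for each optional mark. If the last mark of level $l-1$ in periods up to $t$ is forced, then $\tau_{l-1}(t)$ is constant. If it is optional, with variable $z$ and gap $\lambda$, then $\tau_{l-1}(t)$ is a constant plus $\lambda z$.

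Forced marks thus contribute only affine terms to $F_1$. An optional mark $(l,t)$, with variable $z'$ and gap $\lambda'$, contributes $\theta(1-z')$ and, if $l\ge2$,

$$\frac1{\lambda'}\left(t-z'\tau_{l-1}(t)-(1-z')\tau_{l-1}(t-\lambda')\right).$$

Hence $F_1$ is quadratic. Reading off the positions of the marks, its products are the following.

- The variables of a vertex at consecutive levels have a negative coefficient if there is no shift, and a positive one if there is a shift.
- The variable of edge $j$ has a positive coefficient with the variable of its left end at level $2j-1$, and a negative one with that of its right end.

The top variable of a vertex forms no product with the level above it, because that level has no mark in the block of the vertex. All the listed coefficients have absolute value at least $1/NT$.

The numbers $\theta$ let us choose the linear part of $F_1$ freely. Put $\mu=1/(2n\,NT)$. Choose them so that $F_1$ is a constant $B$, plus $\mu$ times the sum of the top variables of the vertices, plus the following penalties. Each penalty is multiplied by the absolute value of the corresponding coefficient. Here $z$ is the variable at the upper level and $z'$ the one at the lower level.

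| Pair of variables | Penalty |
|---|---|
| vertex, no shift | $(1-z)z'$ |
| vertex, shift from an odd level | $(1-z)(1-z')$ |
| vertex, shift from an even level | $zz'$ |
| left end and edge | $(1-z)(1-z')$ |
| right end and edge | $(1-z)z'$ |

Suppose that all penalties vanish. Then the variables of each vertex at odd levels are nonincreasing downwards, and each edge $j$ has an end whose variable at level $2j-1$ is one. The top variables therefore describe a vertex cover.

Conversely, take a vertex cover. Give all variables of a vertex its indicator value, except that we complement the value at level $2j$ when the vertex is the right end of edge $j$. Give each edge the indicator value of its right end. All penalties then vanish.

A nonzero penalty is at least $1/NT>n\mu$. Hence the minimum of $F_1$ over proper $y$ is $B+\mu\nu$, where $\nu$ is the size of a minimum vertex cover.

*Conclusion.* Take $M=8U/\mu$, which is polynomially bounded. All demands are positive. Every optimal $y$ is proper, because $4U/M<1/NT$. The optimal cost is therefore within $\mu/(8M)$ of

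$$A+(B+\mu\nu)/M.$$

Any estimate of the optimal cost with error at most $\mu/(4M)$ determines $\nu$. The optimal cost is polynomially bounded, so a fully polynomial scheme would give such an estimate in polynomial time. Finally, multiplying the demands and the set-up costs by a common denominator gives integral data of polynomial length, and scales the cost of every plan by the same factor. □

The form of the guarantee (7) is also unavoidable, in the sense that profit itself cannot be approximated within any factor unless P = NP.

**Corollary 9.** *With zero demands, and with time-invariant revenues and costs satisfying (5), it is NP-hard to decide whether a positive profit is attainable.*

*Proof.* Take an integral instance from Theorem 8, with total demand $D\ge2$, and an integer $Z\ge0$. Replace the demands by sales bounds, with unit revenue $Z+1$. Add a new first level with zero variable costs and set-up cost $(Z+1)(D-1)$.

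Some optimal plan is integral. Such a plan has positive profit exactly when it sells all $D$ units, uses one set-up at the new level, and spends at most $Z$ at the other levels. This is possible exactly when the original instance has a plan of cost at most $Z$. □

## 6. Final Remarks

Under non-speculative unit costs and regular set-up costs, serial lot-sizing with intermediate demands and sales can be solved to any fixed accuracy in the sense of (7), in polynomial time, for any number of echelons. One compact linear program, independent of the costs, achieves the same accuracy. Unless P = NP there is no fully polynomial scheme, even for time-invariant costs.

The assumptions on the costs are used only to bound the cost of the modified plan: (5) makes postponement free, and (6) pays for the additional set-ups. Our proof does not give a polynomial scheme for arbitrary costs, or for hard capacities at an unbounded number of echelons. It would also be interesting to know whether the dependence on $\varepsilon$ can be removed from the exponent, and whether the problem with time-invariant costs is strongly NP-hard.

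We have not tried to optimize the constants in the exponents, and the formulation as it stands is too large for direct computation.
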